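# Two Critical Dimensions for the Deviance Information Criterion under Near-Epoch Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Wang, Yu and Zeng (2022) state that, under ten regularity conditions for dependent and heterogeneous data, the deviance information criterion (DIC) is asymptotically unbiased for the Kullback-Leibler risk of the predictive distribution that plugs in the posterior mean. We determine how far this is true, for convex parameter spaces and with the supremum in uniform near-epoch dependence taken, as usual, outside the $L_2$ norm. The answer depends on the number of parameters $P$. The statement holds for $P\le 18$. It fails for every $P\ge 19$, even in a correctly specified normal model. For $19\le P\le 27$, a clipped DIC is asymptotically unbiased. For $P\ge 28$, no function of the data and the observed log-likelihood contributions is asymptotically unbiased in all models that meet the conditions. With $k\ge3$ derivatives and $q>2$ moments, the two thresholds are $2+kq$ and $2+k(q+\sqrt{q^2+8q})/2$. Above each threshold we find the exact exponent of the worst-case bias.

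**Keywords:** DIC; Kullback-Leibler risk; Lower bound; Near-epoch dependence; Uniform integrability

**JEL:** C11, C22, C52

## 1 Introduction

The deviance information criterion of Spiegelhalter et al. (2002) ranks Bayesian models by estimated predictive loss. Li, Wang, Yu and Zeng (2022), hereafter LWYZ, propose a frequentist foundation for it. Their Theorem 2.1 says that the mean of DIC differs from the plug-in predictive risk by $o(1)$. Its appeal lies in its primitive assumptions: mixing data, near-epoch dependent log-likelihood contributions, and eight derivatives with slightly more than two moments. The number of parameters is fixed but arbitrary. We refer throughout to the version dated October 12, 2022.

A statement about means needs uniform integrability as well as a stochastic expansion. For AIC and prediction errors, this has been supplied by Findley and Wei (2002) in autoregressions and by Chan and Ing (2011) in nonlinear stochastic regressions. Yoshida (2011) gives a general route through polynomial large deviation inequalities. These are sufficient conditions, and they rely on model structure or further moment bounds. The equicontinuity theorem of Hansen (1996) ties the number of moments to the dimension, again as a sufficient condition. Related work on Bayesian criteria treats singular models (Watanabe, 2010), misspecification (Li, Yu and Zeng, 2020), and, for iid data, variational posteriors (Li, Mallick, Zeng and Zhang, 2025) and almost sure limits (Nguyen et al., 2025). We know of no earlier result that locates the boundary of validity under conditions of the LWYZ type.

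Our first contribution is to find that boundary for DIC. Our second is to find it for all criteria computed from the observed likelihood. Under the conditions of LWYZ, made precise in Section 2.2, the outcome is as follows. "Unbiased" means asymptotically unbiased in every model that meets the conditions.

| Parameters | Is DIC unbiased? | Is any such criterion unbiased? |
|---|---|---|
| $P\le18$ | Yes | Yes |
| $19\le P\le 27$ | No | Yes |
| $P\ge28$ | No | No |

The dimension matters because near-epoch dependence is imposed at one parameter value at a time. A rare initial observation can create a narrow, persistent second mode of the likelihood at a random place. In high dimension, any given parameter value is so unlikely to be affected that the assumptions permit this. The posterior finds the mode wherever it is.

Section 2 states the results, Section 3 gives the examples behind the lower bounds, and Section 4 concludes. Proofs are in the Appendix. They adapt several classical devices: the telescoping of McLeish (1975), the bracketing of Andrews (1987), interpolation in the manner of Nirenberg (1959), the hypercube of Assouad (1983), and the blocking and truncation used in robust mean estimation (Lugosi and Mendelson, 2019).

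We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_s$ for the $L_s$ norm, $\mathbb B(x,w)$ for a closed ball, and $v_j=2^{-j}$. The positive constants $C,c,\eta$ may depend on the model and may change between lines, but do not depend on $n$.

## 2 Limits to the Justification of DIC

### 2.1 Risk, criteria and bias

The data are $\mathbf y=(y_0,\dots,y_n)$ and the parameter is $\theta\in\Theta\subset\mathbb R^P$. Let $l_t(\theta)$ be the conditional log-likelihood of $y_t$ given the past, and let $L=\sum_{t=1}^n l_t$. Write $E_{\theta|\mathbf y}$ for posterior expectation under the prior $p(\theta)$, and $\bar\theta$ for the posterior mean. With $\mathbf y_{rep}$ an independent copy of $\mathbf y$,

$$\mathrm{DIC}=-4E_{\theta|\mathbf y}L(\theta)+2L(\bar\theta),\qquad \mathrm{Risk}_n=E_{\mathbf y}E_{\mathbf y_{rep}}\left[-2\ln p(\mathbf y_{rep}|\bar\theta(\mathbf y))\right].$$

A *criterion* is a sequence of measurable functions $T_n$ of $\mathbf y$ and of the observed functions $l_1(\cdot),\dots,l_n(\cdot)$. It may depend on $\Theta$, on the prior, and on the numbers $k$ and $q$ below. This class contains DIC, AIC, TIC and WAIC. It excludes procedures that evaluate the model at unobserved data, such as the parametric bootstrap. Put

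$$\mathrm{Bias}_n(T)=\mathrm{Risk}_n-E\,T_n,$$

with $|\mathrm{Bias}_n(T)|=\infty$ if $T_n$ is not integrable.

### 2.2 Regularity conditions

Let $\ell_n=EL/n$, let $\theta_n$ maximize $\ell_n$, and define

$$K_n(\theta)=\ell_n(\theta_n)-\ell_n(\theta),\qquad \zeta_n=n^{-1/2}\nabla L(\theta_n),\qquad J_n=-\nabla^2\ell_n(\theta_n),\qquad B_n=\mathrm{Var}(\zeta_n).$$

Let $\mathcal F_s^t$ be generated by the $y_i$ with $\max(s,0)\le i\le t$, and let $\mathcal F_t=\mathcal F_0^t$. Fix an integer $k\ge3$ and a real number $q>2$.

**Assumption 1:** $\Theta$ is compact and convex.

**Assumption 2:** The strong mixing coefficients of $\{y_t\}_{t\ge0}$ obey $\alpha(m)=O(m^{-2r/(r-2)-\varepsilon})$ for some $r\in(2,q)$ and $\varepsilon>0$.

**Assumption 3:** Each $l_t$ is $\mathcal F_t$-measurable and $k$ times differentiable in $\theta$.

**Assumption 4:** For $j\le2$, $\nabla^jl_t$ has a random Lipschitz constant $c_t^j$, with $\sup_tEc_t^j<\infty$ and $n^{-1}\sum_{t\le n}(c_t^j-Ec_t^j)=o_p(1)$.

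**Assumption 5:** The derivatives of $l_t$ of orders $0,\dots,k$ are bounded on $\Theta$ by a variable $M_t$ with $\sup_tEM_t^q<\infty$.

**Assumption 6:** For some $\varepsilon>0$, the coefficients

$$d_j(m)=\sup_t\sup_{\theta}\left\|\nabla^jl_t(\theta)-E\left[\nabla^jl_t(\theta)\,|\,\mathcal F_{t-m}^{t+m}\right]\right\|_2$$

are $O(m^{-1-\varepsilon})$ for $j=0,1$ and $O(m^{-1/2-\varepsilon})$ for $j=2$.

**Assumption 7:** The points $\theta_n$ stay away from the boundary of $\Theta$, and $\liminf_n\inf_{|\theta-\theta_n|\ge\delta}K_n(\theta)>0$ for each $\delta>0$.

**Assumption 8:** The eigenvalues of $J_n$ and $B_n$ have a positive lower bound.

**Assumption 9:** $B_n-J_n\to0$.

**Assumption 10:** The prior density is $k$ times continuously differentiable, and $\inf_np(\theta_n)>0$.

Let $\mathcal M(P,k,q)$ be the class of models, each with its prior and data generating process, that satisfy Assumptions 1–10.

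**Remark 2.1** *The conditions of LWYZ are the case $k=8$ with $q>2$ unspecified. Their $r+\delta$ is our $q$. We add convexity, which ensures $\bar\theta\in\Theta$, and we count $y_0$ as part of the mixing sequence. LWYZ do not write out the definition behind Assumption 6. We use the usual one, from Gallant and White (1988), to whom they refer. Remark 2.3 treats the stronger definition with the supremum inside the norm.*

The results involve the numbers

$$\kappa=\max\left\{1,\frac{P-2}{2k}\right\},\qquad a=\frac{2q}{2\kappa+q},\qquad \nu_*=\frac{2-a}{2\kappa+2}<\frac14,$$

$$\gamma_1=1-a=\frac{2\kappa-q}{2\kappa+q},\qquad \gamma_2=\gamma_1-\nu_*=\frac{2\kappa^2-q\kappa-q}{(\kappa+1)(2\kappa+q)}.$$

For $i=1,2$, we have $\gamma_i>0$ exactly when $P>P_i$, where

$$P_1=2+kq,\qquad P_2=2+\frac k2\left(q+\sqrt{q^2+8q}\right).$$

### 2.3 Two lemmas

For a function $g$ on $\Theta$, let $|g|_k$ be the Lipschitz constant of $\nabla^{k-1}g$, and let $\|g\|_*=|g|_k+\max_{j<k}\sup|\nabla^jg|$. If $g$ is random, let $\Delta(g)=\sup_\theta\|\nabla g(\theta)\|_2$. The first lemma is a piecewise polynomial expansion of a standard kind.

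**Lemma 2.1** *There are a point $z_1\in\Theta$, sets $\mathcal C_j$ ($j\ge0$) of at most $Cv_j^{-P}$ linear functionals, and measurable functions $\psi_\chi$ with $\sum_{\chi\in\mathcal C_j}|\psi_\chi|\le C$, depending only on $\Theta$ and $k$, such that:*

*(a) $\sup\left|g-g(z_1)-\sum_{j\le J}\sum_{\chi\in\mathcal C_j}\chi(g)\psi_\chi\right|\le Cv_J^k|g|_k$ for all $J\ge0$;*

*(b) $|\chi(g)|\le Cv_j^k\|g\|_*$ for $\chi\in\mathcal C_j$;*

*(c) $\|\chi(g)\|_2\le Cv_j\Delta(g)$ for $\chi\in\mathcal C_j$ and random $g$.*

The second lemma controls the random part of the log-likelihood beyond its linear term. With $u=\theta-\theta_n$, put

$$Rg(\theta)=\frac{g(\theta)-g(\theta_n)-\nabla g(\theta_n)'u}{|u|^2},\qquad [g]=\sup_{\theta\ne\theta_n}|Rg(\theta)|,\qquad V_n=[L/n-\ell_n].$$

**Lemma 2.2** *In every model of $\mathcal M(P,k,q)$, the sequence $|\zeta_n|^2$ is uniformly integrable. Moreover, there is an $\eta>0$ such that $E(V_n^21\{V_n>\delta\})=O(n^{-a-\eta})$ for each $\delta>0$.*

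### 2.4 The critical dimension for DIC

**Theorem 2.1** *In every model of $\mathcal M(P,k,q)$ there is an $\eta>0$ such that*

$$\mathrm{Bias}_n(\mathrm{DIC})=o(1)+O(n^{\gamma_1-\eta}).$$

*In particular, DIC is asymptotically unbiased if $P\le P_1$.*

**Theorem 2.2** *Let $P>P_1$ and $0\le\gamma<\gamma_1$. There is a correctly specified model in $\mathcal M(P,k,q)$, with iid standard normal data and a uniform prior, in which $n^{-\gamma}\,\mathrm{Bias}_n(\mathrm{DIC})\to\infty$.*

**Remark 2.2** *The proof of LWYZ appeals to dominated convergence to turn $o_p(1)$ remainders into $o(1)$ expectations. By Theorem 2.2, this step cannot be justified in general when $P>P_1$. Their expansions in probability are not at issue. Since $\gamma_1\to1$ as $P\to\infty$, the trivial bound $O(n)$ on the bias cannot be improved by a fixed power in all dimensions.*

**Remark 2.3** *If $\sup_\theta$ is moved inside the norm in $d_1(m)$, Theorem 2.1 holds with $\kappa=1$ (Appendix A.4). DIC is then asymptotically unbiased in every dimension. This covers the models of $\mathcal M(P,k,q)$ in which $l_t$ involves a bounded number of lags.*

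### 2.5 The critical dimension for all criteria

Above $P_1$ we modify DIC on rare samples, using a robust estimate of $\ell_n$. Fix $\nu>0$ and put $\tau=n^{-\nu}$.

For each $j$ with $h_j:=v_j^k\ge\tau$, split $\{1,\dots,n\}$ into $N_j=\lceil(h_j/\tau)^2\ln^4n\rceil$ consecutive blocks whose lengths differ by at most one. For $\chi\in\mathcal C_j$, let

$$W_i=\frac{N_j}{n}\sum_{t\in\text{block }i}\chi(l_t).$$

Let $\widetilde W_i$ be the point of $[-h_j\ln n,\,h_j\ln n]$ nearest to $W_i$, and let $\widehat\chi$ be the average of the $\widetilde W_i$. Summing over these $j$ and $\chi$, set $\widehat\ell=\sum\widehat\chi\,\psi_\chi$. Let $\tilde\theta$ maximize $\widehat\ell$ over a deterministic finite $\tau$-net of $\Theta$, and put

$$S_n=-2L(\tilde\theta)+2n\left(\widehat\ell(\tilde\theta)-\widehat\ell(\bar\theta)\right).$$

The *clipped criterion* $\mathrm{DIC}_\nu$ is the point of $[S_n-n\tau\ln^2n,\;S_n+n\tau\ln^2n]$ nearest to DIC.

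**Theorem 2.3** *Let $0<\nu<1/3$ and $\nu\le1/(\kappa+1)$. In every model of $\mathcal M(P,k,q)$, $\Pr(\mathrm{DIC}_\nu=\mathrm{DIC})\to1$ and, for some $\eta>0$,*

$$\mathrm{Bias}_n(\mathrm{DIC}_\nu)=o(1)+O\left(n^{\gamma_1-\nu-\eta}+n^{(2\kappa+1)\nu-1-\eta}\right).$$

*For $\nu=\nu_*$ the bias is $o(1)+O(n^{\gamma_2-\eta})$, which tends to zero if $P\le P_2$.*

**Theorem 2.4** *Let $P>P_2$ and $0\le\gamma<\gamma_2$. For every criterion $T$ there is a correctly specified model in $\mathcal M(P,k,q)$, with iid standard normal data and the uniform prior on the unit ball, in which*

$$\limsup_{n\to\infty}n^{-\gamma}|\mathrm{Bias}_n(T)|=\infty.$$

Thus, when they are positive, $\gamma_1$ is the exact worst-case exponent for DIC and $\gamma_2$ is the exact exponent for the best criterion.

**Corollary 2.1** *Consider all models satisfying Assumptions 1–10 with $k=8$ and some $q>2$.*

*(a) DIC is asymptotically unbiased in all of them if and only if $P\le18$.*

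*(b) Some criterion is asymptotically unbiased in all of them if and only if $P\le27$. For $19\le P\le27$ one may take $\mathrm{DIC}_\nu$ with $\nu=8/(P+6)$.*

*Proof.* As $q\downarrow2$, $P_1$ decreases to $18$ and $P_2$ decreases to $10+8\sqrt5\approx27.9$. This gives (a) and the necessity in (b). For $19\le P\le27$, the stated $\nu$ equals $1/(2\kappa+1)<1/3$ and does not involve $q$. The inequality $\gamma_1\le\nu$ is equivalent to $2\kappa^2\le q(\kappa+1)$, that is, to $P\le P_2$. Theorem 2.3 therefore gives a bias of $o(1)$. ∎

## 3 Examples

Throughout this section $P>P_1$. Let $y_0,y_1,\dots$ be iid $N(0,I_P)$, let $\Theta=\mathbb B(0,1)$, and take the uniform prior. The candidate model is

$$y_t\,|\,\mathcal F_{t-1}\sim N\left(f_t(\theta)\,\theta,\;I_P\right),\qquad t\ge1. \tag{1}$$

Here $f_t:\Theta\to[0,3/2]$ is smooth, is determined by $y_0$, and equals one on $\mathbb B(0,1/4)$. The model is correct at $\theta=0$. Assumptions 1–3 and 8–10 hold with $\theta_n=0$ and $J_n=B_n=I_P$, and

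$$L(\theta)-L(0)=\sum_{t\le n}\left(f_t(\theta)\theta'y_t-\tfrac12f_t(\theta)^2|\theta|^2\right),\qquad 2nK_n(\theta)=|\theta|^2\sum_{t\le n}Ef_t(\theta)^2. \tag{2}$$

Fix a smooth $\phi:\mathbb R^P\to[0,1]$ that equals one on $\mathbb B(0,1/2)$ and zero outside $\mathbb B(0,1)$. Let $\mathbb B_0$ be a ball of radius $1/8$ whose center has norm $1/2$. Fix $a_0\in(a,1)$ and put $b=a/(kq)$. Then

$$b<1/6,\qquad b(P-2)=2-a,\qquad b>\nu_*/k. \tag{3}$$

### 3.1 A normal model in which DIC fails

Use $y_0$ to generate two independent variables. The first is a positive integer $D$ with $\Pr(D\ge t)=t^{-a_0}$. The second is a point $X$ uniform on $\mathbb B_0$. With $w=D^{-b}/8$, set

$$f_t(\theta)=1-1\{t\le D\}\,\phi\left(\frac{\theta-X}{w}\right). \tag{4}$$

Until time $D$, the parameters in $\mathbb B(X,w/2)$ fit exactly as well as the true value. If $D$ is between $n$ and $2n$, this ball is far wider than $n^{-1/2}$ and takes almost all the posterior mass. A replicate sample almost never has such a ball at the same place, so the predictive loss is of order $n$. Appendix A.6 shows that

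$$\mathrm{Bias}_n(\mathrm{DIC})\ge cn^{1-a_0}-C\ln n. \tag{5}$$

### 3.2 Normal models in which every criterion fails

To defeat an arbitrary criterion, we also hide the size of that loss. Suppose $f_1,\dots,f_{n_0}$ have been chosen, and take $n$ much larger than $n_0$. Put

$$\rho=n^{-a_0},\qquad w=n^{-b},\qquad h=n^{-\nu_*},\qquad v=h^{1/k}.$$

By (3), $w=o(v)$. Let $\mathcal U$ be a maximal $2v$-separated subset of $\mathbb B_0$, and write $\phi_x(\theta)=\phi((\theta-x)/v)$. For $\sigma\in\{-1,1\}^{\mathcal U}$ define

$$f_\sigma^0=1+h\sum_{x\in\mathcal U}\sigma_x\phi_x.$$

Use $y_0$ to generate an event $\mathcal E$ of probability $\rho$ and, independently of it, a pair $(U,X)$. Here $U$ is uniform on $\mathcal U$, and $X$ is uniform on $\mathbb B(U,v/4)$ given $U$. For a sign $\iota=\pm1$, model $(\sigma,\iota)$ has, for $n_0<t\le n$,

$$f_t(\theta)=\left(f_\sigma^0(\theta)-1_{\mathcal E}\,h\sigma_U\phi_U(\theta)\right)\left(1-1_{\mathcal E}\,1\{\sigma_U=\iota\}\,\phi\left(\frac{\theta-X}{w}\right)\right). \tag{6}$$

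On $\mathcal E$, the likelihood shows whether $\sigma_U=\iota$, but it does not show $\sigma_U$. The predictive loss depends on $\sigma_U$. Appendix A.7 turns this into a bias of order $n\rho h$ and joins infinitely many such periods into one model.

## 4 Conclusion

Under Assumptions 1–10, DIC is asymptotically unbiased throughout the class exactly when $P\le P_1$. Some criterion based on the observed likelihood has this property exactly when $P\le P_2$. The failures come from rare samples that contribute heavily to the risk. They disappear when near-epoch dependence is imposed with the supremum inside the norm.

Our examples are built to test the assumptions, and they do not suggest that common models behave badly. They use the heterogeneity over time that the assumptions allow. We have not determined whether stationarity of $l_t$ would change the thresholds.

## Appendix

### A.1 Preliminaries

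Let $Z_t=l_t-El_t$ and $Z_t^m=E(Z_t|\mathcal F_{t-m}^{t+m})$, with expectations taken in $C^{k-1}(\Theta)$. By Assumption 5 and Jensen's inequality, $\|\ell_n\|_*$ is bounded, and $\|Z_t\|_*$ and $\|Z_t^m\|_*$ are bounded in $L_q$. By Assumptions 2 and 6, we can fix $\varepsilon>0$ such that

$$\Delta(Z_t-Z_t^m)+\alpha(m)^{1/2-1/q}\le Cm^{-1-\varepsilon},\qquad m\ge1. \tag{7}$$

We use Lemma 2.1 of McLeish (1975): if $\xi$ is a function of $(y_i)_{i\ge t+m}$ and $1\le s\le q$, then

$$\|E(\xi|\mathcal F_t)-E\xi\|_s\le6\,\alpha(m)^{1/s-1/q}\|\xi\|_q. \tag{8}$$

**Lemma A.1** *Let $s\ge2$ and $\beta>0$. Let $\xi_1,\dots,\xi_n$ be adapted to $(\mathcal G_t)_{t\in\mathbb Z}$, with $\|E(\xi_t|\mathcal G_{t-m})\|_s\le H(1+m)^{-\beta}$ for all $m\ge0$. Then $\|\sum_t\xi_t\|_s$ is at most $CH\sqrt n$ if $\beta>1/2$, and at most $CHn^{1-\beta}\ln(2n)$ otherwise. The constant depends only on $s$ and $\beta$.*

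*Proof.* Write $E_t=E(\cdot|\mathcal G_t)$, and let $J$ be the least integer with $2^J>n$. Then

$$\xi_t=(E_t-E_{t-1})\xi_t+\sum_{0\le j<J}(E_{t-2^j}-E_{t-2^{j+1}})\xi_t+E_{t-2^J}\xi_t.$$

For fixed $j$, the middle terms are martingale differences along each residue class of $t$ modulo $2^j$. By the Burkholder and Minkowski inequalities, their sum over $t$ has norm at most $C2^j(n/2^j)^{1/2}H2^{-j\beta}$. The first terms contribute at most $CH\sqrt n$, and the last terms at most $Hn^{1-\beta}$. Add these bounds. ∎

### A.2 Proof of Lemma 2.1

Since $\Theta$ has interior points, we can choose $z_1,\dots,z_d\in\Theta$ at which interpolation by polynomials of degree less than $k$ is uniquely solvable. For $x\in\Theta$, let $I_{j,x}g$ interpolate $g$ at the points $x+v_j(z_i-x)$, which lie in $\Theta$ by convexity.

Take a maximal $v_j$-separated subset of $\Theta$. Let $x_j(\theta)$ be its nearest point to $\theta$, with ties broken in a fixed order. Put $\Pi_jg(\theta)=(I_{j,x_j(\theta)}g)(\theta)$ and $\Pi_{-1}g=g(z_1)$. Subtracting the Taylor polynomial of $g$ at $x_j(\theta)$ shows that $\sup|g-\Pi_jg|\le Cv_j^k|g|_k$.

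Partition $\Theta$ into the $O(v_j^{-P})$ cells on which $(x_j,x_{j-1})$ is constant, using $x_0$ alone when $j=0$. On each cell, $\Pi_jg-\Pi_{j-1}g$ is a polynomial in $(\theta-x_j)/v_j$. Let $\mathcal C_j$ consist of the coefficients of these polynomials, viewed as functionals of $g$. Let $\psi_\chi$ be the matching monomial times the indicator of the cell. Telescoping gives (a).

Each $\chi\in\mathcal C_j$ combines at most $2d$ values of $g$, with bounded weights, at points within $Cv_j$ of each other. For $j\ge1$ it vanishes on polynomials of degree less than $k$, which gives (b). For $j=0$, (b) is immediate. Finally, $\chi$ vanishes on constants and $\|g(x)-g(x')\|_2\le|x-x'|\Delta(g)$, which gives (c). ∎

### A.3 Proof of Lemma 2.2

The dimension enters through the following inequality.

**Lemma A.2** *Let $\kappa'>\kappa$, $\lambda=1/(1+\kappa')$ and $1/s=\lambda/2+(1-\lambda)/q$. For every random $g$ with $\|g\|_*\in L_q$,*

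$$\big\|[g]\big\|_s\le C\,\Delta(g)^\lambda\,\big\|\|g\|_*\big\|_q^{1-\lambda}.$$

*Proof.* Subtracting the tangent plane at $\theta_n$ increases $\Delta(g)$ and $\|g\|_*$ by at most a constant factor. So assume $g(\theta_n)=0$ and $\nabla g(\theta_n)=0$. For $i,j\ge0$, define

$$g_i(\theta)=g(\theta_n+v_i(\theta-\theta_n)),\qquad A_{ij}=\max_{\chi\in\mathcal C_j}|\chi(g_i)|,\qquad h_{ij}=v_i^{k-2}v_j^k.$$

Bounding the maximum by the root of the sum of squares, Lemma 2.1(c) gives

$$\|A_{ij}\|_2\le Cv_iv_j^{1-P/2}\Delta(g)\le Cv_iv_j^{-k\kappa}\Delta(g). \tag{9}$$

Set $A=\sum_{i,j}h_{ij}^{\kappa'}v_i^{-2}A_{ij}$. Since $(k-2)\kappa'>1$,

$$\|A\|_2\le C\Delta(g)\sum_{i,j}v_i^{(k-2)\kappa'-1}v_j^{k(\kappa'-\kappa)}\le C\Delta(g).$$

We claim that, for every $h>0$,

$$[g]\le C\left(h^{-\kappa'}A+h\|g\|_*\right). \tag{10}$$

For $h>1$ this follows from Taylor's theorem. For $h\le1$, let $I$ be the largest $i$ with $v_i^{k-2}\ge h$. For $i\le I$, apply Lemma 2.1(a) to $g_i$, with $J$ the largest $j$ such that $h_{ij}\ge h$. Since $g_i(\theta_n)=0$ and $|g_i|_k\le v_i^k|g|_k$,

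$$v_i^{-2}\sup|g_i|\le C\sum_{j\le J}v_i^{-2}A_{ij}+Ch_{iJ}|g|_k\le C\left(h^{-\kappa'}A+h\|g\|_*\right). \tag{11}$$

The sets $\Theta_i=\theta_n+v_i(\Theta-\theta_n)$ are nested, and Assumption 7 gives $|u|\ge cv_i$ outside $\Theta_{i+1}$. Hence (11) bounds $|Rg|$ as required outside $\Theta_I$.

On $\Theta_I$, we have $|Rg|\le v_I^{-2}\sup|\nabla^2g_I|$. Also $\sup|\nabla^2g_I|\le C(\sup|g_I|+|g_I|_k)$, by Taylor's theorem and the equivalence of norms on polynomials of degree less than $k$. Together with (11) and $v_I^{k-2}\le Ch$, this proves (10).

Minimizing (10) over $h$ yields $[g]\le CA^\lambda\|g\|_*^{1-\lambda}$. Hölder's inequality finishes the proof. ∎

We now prove Lemma 2.2. By (7) and (8), $E(\nabla Z_t(\theta_n)|\mathcal F_{t-2m})$ has $L_2$ norm $O(m^{-1})$. Its $L_q$ norm is bounded. So its $L_{s_0}$ norm is $O(m^{-3/4})$, where $1/s_0=3/8+1/(4q)<1/2$. Since $\nabla\ell_n(\theta_n)=0$, Lemma A.1 shows that $\zeta_n$ is bounded in $L_{s_0}$. This proves the first assertion.

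For the second, put $\beta=1/(1+\kappa)\le1/2$ and $\lambda=\beta/(1+\varepsilon)$, and take $s>2$ as in Lemma A.2. Then

$$\frac1s<\frac\beta2+\frac{1-\beta}q=\frac\beta a,\qquad\text{so}\qquad\beta s>a.$$

Lemma A.2 and (7) give $\|[Z_t-Z_t^m]\|_s\le Cm^{-\beta}$. Because $1/s-1/q=\lambda(1/2-1/q)$, we also have $\alpha(m)^{1/s-1/q}\le Cm^{-\beta}$.

With $e=u/|u|$,

$$Rg(\theta)=\int_0^1(1-x)\,e'\nabla^2g(\theta_n+xu)\,e\,dx.$$

This is Lipschitz in $(u,e)$ with constant $C\|g\|_*$. Partition $\Theta\setminus\{\theta_n\}$ into cells on which $(u,e)$ varies by at most $\delta'$, with the number of cells bounded in $n$. For each cell and each sign, let $\Phi(g)$ be the supremum of $\pm Rg$ over the cell. Since $E\,RZ_t(\theta)=0$, we have $E\Phi(Z_t)\le C\delta'\le\delta/2$ for small $\delta'$. Therefore

$$V_n\le\delta/2+\Gamma_n,\qquad \Gamma_n=\max_\Phi\frac1n\Big|\sum_{t\le n}\left(\Phi(Z_t)-E\Phi(Z_t)\right)\Big|.$$

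Now $|\Phi(g)-\Phi(g')|\le[g-g']$ and $|\Phi(g)|\le C\|g\|_*$. Comparing $\Phi(Z_t)$ with $\Phi(Z_t^m)$ and using (8), we obtain

$$\left\|E(\Phi(Z_t)|\mathcal F_{t-2m})-E\Phi(Z_t)\right\|_s\le Cm^{-\beta}.$$

Lemma A.1 gives $E\Gamma_n^s\le Cn^{-\beta s}\ln^s(2n)$. Finally, $V_n^21\{V_n>\delta\}\le C\Gamma_n^s$, and $\beta s>a$. ∎

### A.4 Proof of Theorem 2.1

Let $\Lambda(\theta)=L(\theta)-L(\theta_n)$ and $\Omega_n=-2L(\theta_n)+2nK_n(\bar\theta)$. Then $E\Omega_n=\mathrm{Risk}_n$, and

$$\Omega_n-\mathrm{DIC}=2nK_n(\bar\theta)+4E_{\theta|\mathbf y}\Lambda-2\Lambda(\bar\theta). \tag{12}$$

By Assumptions 5, 7 and 8, there is a $c_0>0$ with $2c_0|u|^2\le K_n(\theta)\le C|u|^2$ for large $n$. With $z=\sqrt n\,u$, the definition of $V_n$ gives

$$|\Lambda(\theta)-\zeta_n'z+nK_n(\theta)|\le V_n|z|^2. \tag{13}$$

Let $G=\{V_n\le c_0\}$ and $Y=1+|\zeta_n|^2+nV_n1_{G^c}$. As $\Theta$ is bounded,

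$$-C|z|^2-CY\le\Lambda(\theta)\le-c_0|z|^2/2+CY. \tag{14}$$

The prior is bounded above on $\Theta$ and bounded below near $\theta_n$. So the posterior density of $z$ is at most $\exp(CY-c_0|z|^2/2)$. It follows that $E_{\theta|\mathbf y}\exp(c_0|z|^2/4)\le e^{CY}$, and Jensen's inequality gives $E_{\theta|\mathbf y}|z|^2\le CY$. By (12) and (14),

$$|\Omega_n-\mathrm{DIC}|\le CY. \tag{15}$$

Lemma 2.2 gives $V_n=o_p(1)$ and $\zeta_n=O_p(1)$. Hence, uniformly for bounded $z$, we have $\Lambda=\zeta_n'z-z'J_nz/2+o_p(1)$ and $p(\theta)/p(\theta_n)\to1$. On $G$, (14) makes the tails in $z$ negligible. With $Q_n=\zeta_n'J_n^{-1}\zeta_n$, Gaussian integration gives

$$\sqrt n(\bar\theta-\theta_n)=J_n^{-1}\zeta_n+o_p(1),\qquad E_{\theta|\mathbf y}\Lambda=(Q_n-P)/2+o_p(1).$$

Thus $2nK_n(\bar\theta)$ and $2\Lambda(\bar\theta)$ both equal $Q_n+o_p(1)$, and

$$(\Omega_n-\mathrm{DIC})1_G-2(Q_n-P)=o_p(1).$$

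By (15), the left side is bounded in absolute value by $C(1+|\zeta_n|^2)$. It is therefore uniformly integrable, and its mean tends to zero. Assumptions 8 and 9 give $EQ_n=\mathrm{tr}(J_n^{-1}B_n)\to P$. Finally, Lemma 2.2 gives $E(Y1_{G^c})=o(1)+O(n^{1-a-\eta})$. ∎

For Remark 2.3, redefine $\Delta(g)=\|\sup_\theta|\nabla g|\|_2$. The construction in A.2 gives $\max_{\chi\in\mathcal C_j}|\chi(g)|\le Cv_j\sup|\nabla g|$. So $\|A_{ij}\|_2\le Cv_iv_j\Delta(g)$, and the final bound in (9) holds with $\kappa=1$ for every $P$. The rest of the proof is unchanged, and now $\gamma_1<0$.

### A.5 Proof of Theorem 2.3

**Step 1: one coefficient.** Fix $\chi\in\mathcal C_j$ with $h_j\ge\tau$, and drop the subscript from $v_j,h_j,N_j$. Let $m=\lfloor n/N\rfloor$. Since $\nu<1/3$, we have $m\ge n^{1/3}$ for large $n$. Let $\mathcal G_i$ be generated by the data up to the end of block $i$, and let it be trivial for $i\le0$. The average of the $EW_i$ is $\chi(\ell_n)$. So $\widehat\chi-\chi(\ell_n)$ is the sum of the averages over $i$ of three terms:

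$$E\widetilde W_i-EW_i,\qquad \widetilde W_i-E(\widetilde W_i|\mathcal G_{i-2}),\qquad \xi_i:=E(\widetilde W_i|\mathcal G_{i-2})-E\widetilde W_i.$$

*First term.* Lemma 2.1(b) gives $|EW_i|\le Ch\le(h\ln n)/2$. Lemma 2.1(b,c), (7), (8) and Lemma A.1 give $\mathrm{Var}(W_i)\le C/m$. Hence, for large $n$,

$$|E\widetilde W_i-EW_i|\le E(|W_i|-h\ln n)_+\le\frac{\mathrm{Var}(W_i)}{2h\ln n}\le\frac{Ch\ln^3n}{n\tau^2}\le\tau.$$

*Second term.* Along even $i$, and along odd $i$, these are martingale differences bounded by $2h\ln n$. By Azuma's inequality, their average exceeds $\tau$ in absolute value with probability at most

$$4\exp\left(-\frac{cN\tau^2}{h^2\ln^2n}\right)\le4e^{-c\ln^2n}.$$

The excess over $\tau$ thus has $L_2$ norm smaller than any power of $n$.

*Third term.* Let $d\ge2$ and $\mu=\lfloor(d-1)m/2\rfloor$. Replace $l_t$ by $El_t+Z_t^\mu$ throughout block $i$. Clipping is 1-Lipschitz, so by Lemma 2.1(c) this changes $\widetilde W_i$ by at most $Cv\mu^{-1-\varepsilon}$ in $L_2$. The new variable has $L_q$ norm at most $Ch\le Cv$. It depends only on observations at least $\mu$ steps after block $i-d$. By (7) and (8),

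$$\|E(\xi_i|\mathcal G_{i-d})\|_2\le Cvm^{-1-\varepsilon}(1+d)^{-1-\varepsilon}.$$

The cases $d=0,1$ follow from $d=2$. Lemma A.1 now bounds the $L_2$ norm of the average by

$$Cvm^{-1-\varepsilon}N^{-1/2}\le CvN^{1/2}n^{-1-\varepsilon/3}.$$

**Step 2: the function $\widehat\ell$.** Maximizing over $\mathcal C_j$ multiplies these $L_2$ bounds by at most $Cv^{-P/2}$. Since $\kappa\ge1$ and $h\ge\tau$,

$$v^{1-P/2}N^{1/2}\le Ch^{-\kappa}(h/\tau)\ln^2n\le C\tau^{-\kappa}\ln^2n.$$

There are $O(\ln n)$ levels. By Lemma 2.1(a), there is a random variable $A_n\ge0$ such that

$$\sup|\widehat\ell-\ell_n+\ell_n(z_1)|\le Ce_n,\qquad e_n=\tau\ln n+A_n,\qquad EA_n^2\le C\tau^{-2\kappa}n^{-2-\varepsilon/2}. \tag{16}$$

It follows that $K_n(\tilde\theta)\le Ce_n$, and so $|\tilde\theta-\theta_n|^2\le Ce_n$. By (13) and (16),

$$|S_n-\Omega_n|\le2|\Lambda(\tilde\theta)|+Cne_n\le C|\zeta_n|^2+Cn(1+V_n)e_n. \tag{17}$$

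**Step 3: the bias.** On $G$, (15) and (17) give, for large $n$,

$$|\mathrm{DIC}_\nu-\mathrm{DIC}|=\left(|\mathrm{DIC}-S_n|-n\tau\ln^2n\right)_+\le(C|\zeta_n|^2-n\tau)_++n(CA_n-\tau)_+.$$

The right side has mean at most $o(1)+CnEA_n^2/\tau$. It is zero with probability tending to one, because $\nu\le1/(\kappa+1)$ implies $A_n=o_p(\tau)$. Also, A.4 showed that $E((\Omega_n-\mathrm{DIC})1_G)\to0$.

On $G^c$, use $V_n>c_0$ and $V_nA_n\le\tau V_n^2+A_n^2/\tau$ to get

$$|\mathrm{DIC}_\nu-\Omega_n|\le n\tau\ln^2n+|S_n-\Omega_n|\le C\left(|\zeta_n|^2+n\tau V_n^2\ln^2n+nA_n^2/\tau\right).$$

Lemma 2.2 and (16) now yield

$$|\mathrm{Bias}_n(\mathrm{DIC}_\nu)|\le o(1)+Cn^{1-a-\nu-\eta}\ln^2n+Cn^{(2\kappa+1)\nu-1-\varepsilon/2}.$$

This is the stated bound, after reducing $\eta$. At $\nu=\nu_*$, both $1-a-\nu$ and $(2\kappa+1)\nu-1$ equal $\gamma_2$. ∎

### A.6 Proof of Theorem 2.2

**Lemma A.3** *In model (1), fix $n_0$, condition on $y_0$, and suppose $f_t=f$ for $n_0<t\le n$. The following hold as $n\to\infty$, uniformly over the functions $f_t$.*

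*(a) If $f\ge1/2$ everywhere, then $\Pr(|\bar\theta|<1/4)\to1$.*

*(b) Suppose $\mathbb B(x,w)\subset\Theta$, $w\ge n^{-1/4}$, $f=0$ on $\mathbb B(x,w/2)$, and $f\ge1/2$ outside $\mathbb B(x,w)$. Then $\Pr(|\bar\theta-x|\le2w)\to1$.*

*Proof.* Let $n'=n-n_0$ and

$$H=C\sum_{t\le n_0}(1+|y_t|)+\frac1{n'}\Big|\sum_{n_0<t\le n}y_t\Big|^2.$$

The law of $H$ does not depend on $n$. By (2),

$$-H-n'f^2|\theta|^2\le\Lambda(\theta)\le H-n'f^2|\theta|^2/4.$$

In case (a), $\int e^\Lambda\ge ce^{-H}n^{-P/2}$, while the integral over $|\theta|>1/8$ is at most $Ce^{H-cn}$. This proves (a).

In case (b), the integral over $\mathbb B(x,w)$ is at least $ce^{-H}w^P$, and the rest is at most $Ce^Hn^{-P/2}$. So the posterior mass outside the ball is $O_p(n^{-P/4})=o_p(w)$. This proves (b). ∎

We first check Assumptions 4–7 for (4).

- Assumption 5 holds with $M_t=C(1+|y_t|^2)w^{-k}$, because $Ew^{-kq}=CED^a<\infty$.
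- Assumption 4 holds with $c_t^j=C(1+|y_t|)(1+w^{-3}1\{D\ge t\})$. This is an iid sequence plus a nonnegative term whose mean tends to zero.
- Assumption 7 follows from (2), because $Ef_t(\theta)^2\ge\Pr(D<t)\to1$.

For Assumption 6, the approximation error is zero if $m\ge t$, since the window then contains $y_0$. If $m<t$, compare $l_t$ with the log-likelihood $l_t^0$ obtained by setting $f_t=1$. The latter depends only on $y_t$. Since $\Pr(|\theta-X|\le w\,|\,D)\le Cw^P$, we have for $j\le2$

$$E|\nabla^j(l_t-l_t^0)(\theta)|^2\le CE\left(w^{P-2j}1\{D\ge t\}\right)\le Ct^{-a_0-b(P-2j)}.$$

By (3), $a_0+b(P-2j)$ exceeds $2$ for $j=0,1$ and exceeds $1$ for $j=2$. Conditional expectation is the best $L_2$ approximation, so Assumption 6 holds.

We now bound the three terms of (12).

*First term.* The event $n\le D<2n$ has probability $(1-2^{-a_0})n^{-a_0}$. Given this event, Lemma A.3(b) shows that $|\bar\theta|\ge1/4$ with probability tending to one. Hence $E(2nK_n(\bar\theta))\ge cn^{1-a_0}$.

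*Second term.* The divergence of the posterior from the prior is nonnegative, so $E_{\theta|\mathbf y}\Lambda\ge\ln\int e^\Lambda p(\theta)d\theta$. Restricting the integral to $|\theta|\le n^{-1/2}$ gives $E_{\theta|\mathbf y}\Lambda\ge-C\ln n-|\zeta_n|$.

*Third term.* Split the sum in (2) into $t\le D$ and $t>D$. On each part the mean $f_t(\theta)\theta$ is constant in $t$. Maximizing over an unrestricted mean bounds each nonempty part by half a $\chi_P^2$ variable. So $E\sup_\theta\Lambda\le P$.

This proves (5). Choosing $a<a_0<1-\gamma$ proves the theorem. ∎

### A.7 Proof of Theorem 2.4

Choose $a<a_0<1-\nu_*-\gamma$, which is possible because $\gamma<\gamma_2$.

**Step 1: regularity within a period.** Consider (6), with $n$ so large that $\rho,h\le1/2$, $v\le1/8$ and $w\le v/8$. The constants in this step do not depend on $n_0,n,\sigma,\iota$.

Let $l_t^0$ be the log-likelihood with $f_t=f_\sigma^0$. It depends only on $y_t$. Since $h=v^k$, the derivatives of $f_\sigma^0$ up to order $k$ are bounded. For $j\le k$,

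$$|\nabla^j(l_t-l_t^0)(\theta)|\le C(1+|y_t|)1_{\mathcal E}\left(hv^{-j}1\{|\theta-U|\le v\}+w^{-j}1\{|\theta-X|\le w\}\right).$$

We may therefore take

$$M_t=C(1+|y_t|^2)(1+w^{-k}1_{\mathcal E}),\qquad c_t^j=C(1+|y_t|)(1+w^{-3}1_{\mathcal E}),$$

where $E(w^{-kq}1_{\mathcal E})=n^{a-a_0}$.

The set $\mathcal U$ has at least $cv^{-P}$ points, so $\Pr(|\theta-U|\le v)\le Cv^P$ and $X$ has a bounded density. Hence

$$E|\nabla^j(l_t-l_t^0)(\theta)|^2\le C\rho\left(h^2v^{P-2j}+w^{P-2j}\right).$$

By the definition of $\nu_*$ and by (3), $h^2v^{P-2}=w^{P-2}=n^{a-2}$. So this bound is at most $Cn^{-2-(a_0-a)}$ for $j=0,1$, and at most $Cn^{-5/3}$ for $j=2$. Only windows with $m<t\le n$ produce an approximation error, so these are the rates that Assumption 6 requires. Finally, $Ef_t(\theta)^2\ge1/8$.

**Step 2: a coupling.** We claim that, for large $n$, some $(\sigma,\iota)$ satisfies

$$|\mathrm{Bias}_n(T)|\ge cn\rho h. \tag{18}$$

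We may assume that $T_n$ is integrable in each of these finitely many models.

Draw $\sigma$ uniformly and independently of the data. On $\mathcal E$, let $\sigma'$ be $\sigma$ with coordinate $U$ reversed. Otherwise let $\sigma'=\sigma$. Then $(\sigma',\mathbf y)$ has the same law as $(\sigma,\mathbf y)$. By (6), models $(\sigma,+1)$ and $(\sigma',-1)$ give identical functions $l_1,\dots,l_n$ at $\mathbf y$. They therefore give the same $T_n$, the same $L(0)$ and the same $\bar\theta$.

Their functions $K_n$ differ. For fixed $\sigma,\iota,\theta$ and $n_0<t\le n$,

$$Ef_t(\theta)^2=f_\sigma^0(\theta)^2+O\left(\rho(hv^P+w^P)\right)=f_\sigma^0(\theta)^2+o(\rho h),$$

uniformly, since $w^P\le v^P=o(h)$. The terms with $t\le n_0$ are common to all the models. At most one $\phi_x$ is nonzero at any point, so

$$(f_\sigma^0)^2-(f_{\sigma'}^0)^2=4h\,1_{\mathcal E}\,\sigma_U\phi_U.$$

Let $\overline{\mathrm{Bias}}_\iota$ be the bias in model $(\sigma,\iota)$, averaged over $\sigma$. Recall that $\mathrm{Bias}_n(T)=E(-2L(0)+2nK_n(\bar\theta)-T_n)$. The coupling and (2) give

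$$\overline{\mathrm{Bias}}_{+1}-\overline{\mathrm{Bias}}_{-1}=4h(n-n_0)\,E\left(1_{\mathcal E}\,\sigma_U\,\phi_U(\bar\theta)\,|\bar\theta|^2\right)+o(n\rho h),$$

where $\bar\theta$ is computed in model $(\sigma,+1)$.

Given $\mathcal E$, the two values of $\sigma_U$ are equally likely. If $\sigma_U=1$, Lemma A.3(b) gives $|\bar\theta-U|\le v/4+2w\le v/2$ with probability tending to one. In that case $\phi_U(\bar\theta)=1$ and $|\bar\theta|\ge1/4$. If $\sigma_U=-1$, Lemma A.3(a) gives $\phi_U(\bar\theta)=0$ with probability tending to one. So the expectation is at least $\rho(1/32-o(1))$, which proves (18).

**Step 3: a single model.** We have $n\rho h=n^{1-a_0-\nu_*}$, and this exponent exceeds $\gamma$. Start with $n_0=0$. Given the model up to time $n_{i-1}$, use (18) to choose $n_i$, and a model of the form (6) on $(n_{i-1},n_i]$, such that

$$|\mathrm{Bias}_{n_i}(T)|\ge i\,n_i^\gamma.$$

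Later choices do not affect the bias at $n_i$. The uniform bounds of Step 1 give Assumptions 5–7 for the resulting model. Assumption 4 holds because $c_t^j$ is again an iid sequence plus a nonnegative term whose mean tends to zero. The model therefore belongs to $\mathcal M(P,k,q)$. ∎
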